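# The polynomial Hirsch bound fails for semi-definite and second-order cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study paths through the low-dimensional faces of the feasible set of a semi-definite program (SDP). Call an arc a *step* if, in its interior, it is real analytic or the slack matrix has constant rank. For a polytope, the least number of steps joining two vertices in the 1-skeleton is their distance in the graph.

We construct compact feasible sets, described by matrices of order at most $n$, with two basic solutions that cannot be joined in the 1-skeleton by fewer than

$$n^{(1/8-o(1))\log_2 n}$$

steps. Thus this analogue of the polynomial Hirsch conjecture is false, and no pivot rule gives a polynomial number of such steps. For fixed $\epsilon>0$ the bound remains $n^{\Omega(\log n)}$ when the path may use all faces of dimension up to $n^{1-\epsilon}$. For sets defined by $n$ convex quadratic inequalities we obtain the bound $n^{\Omega(\log\log n)}$ in the 1-skeleton. The conjecture for polytopes is not affected.

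## 1 Introduction

The feasible set of an SDP in dual form is a *spectrahedron*

$$K=\{p\in\mathbb R^d:\ S(p)\succeq 0\},\qquad S(p)=A_0+p_1A_1+\dots+p_dA_d, \tag{1.1}$$

where the $A_i$ are symmetric matrices of order $n$. Pataki [Pat94] described the faces of $K$ and bounded the rank of $S$ at its extreme points, the "basic solutions". His stated next goal was a simplex method for cone-LP's, and he proposed one in [Pat96]. Any such method raises a question that precedes the choice of a pivot rule: is there always a short path from one basic solution to another?

Since $K$ may have a continuum of extreme points, we must allow curved moves. Let $K$ be compact. Its *$k$-skeleton* is the union of its faces of dimension at most $k$.

**Definition 1.1** A *step* is a continuous map $\gamma:[0,1]\to K$ such that, on the open interval $(0,1)$, either $\operatorname{rank}S(\gamma)$ is constant or $\gamma$ is real analytic. For $k\ge1$, $\operatorname{diam}_kK$ is the least $N$ such that any two extreme points of $K$ are joined by a path in the $k$-skeleton made of at most $N$ steps.

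If the $A_i$ are diagonal, a step in the 1-skeleton stays within one edge, so $\operatorname{diam}_1K$ is the usual diameter of the polytope $K$. In general the definition is generous. Any amount of motion along curved families of basic solutions counts as one step, as long as the rank does not change. Lower bounds for it also hold if only one of the two kinds of step is permitted.

Any two extreme points can be joined by finitely many steps. Indeed, they are exposed [RG95], and any two exposed points of a convex body are joined by an arc in its 1-skeleton [LR70]. The skeleton is semi-algebraic, so the arc may be taken semi-algebraic, hence piecewise analytic [BCR98]. Our proofs do not use this fact.

The polynomial Hirsch conjecture asks for a polynomial bound on $\operatorname{diam}_1K$ when $K$ is a polytope. We show that no such bound holds for spectrahedra.

- There are compact spectrahedra of order at most $n$ with $\operatorname{diam}_1K\ge n^{(1/8-o(1))\log_2n}$. For $k\le n^{1-\epsilon}$ there are such spectrahedra with $\operatorname{diam}_kK\ge n^{(\epsilon^2/8-o(1))\log_2n}$.
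- In the fixed dimension $d=3\cdot4^h+1$, the diameter can be $\Omega(n^h)$.
- There are compact intersections of at most $n$ convex quadratic inequalities with $\operatorname{diam}_1K\ge n^{\Omega(\log\log n)}$. Here $S$ has diagonal blocks of order at most 2, so the problem is a second-order cone program.

All examples have nonempty interior and rational data of polynomial size. In each of them one coordinate $t$ ranges over $[-1,1]$, and the bound holds for every path from the face $t=-1$ to the face $t=1$. Consequently, an algorithm that maximizes $t$ from a start at $t=-1$, and stays in the skeleton, needs that many steps under every pivot rule. This is so even if it knows the optimum and may worsen the objective.

For polytopes with $n$ facets in $\mathbb R^d$ the classical upper bounds are $n^{\log_2d+2}$, by Kalai and Kleitman [KK92], and $2^{d-3}n$ for $d\ge3$, by Larman [Lar70]. Santos [San12] disproved the linear Hirsch bound by a constant factor. Larger diameters are known for combinatorial abstractions of polytopes [EHRR10], [San13]. Lower bounds valid for all pivot rules were obtained in [DM25], [BDHM25] for the active-set method. There the feasible set is a polytope and the difficulty comes from a nonlinear objective. For spectrahedra, the number of vertices is bounded in [FS18], and changes of rank along parametric optimal solutions are studied in [GS99]. We know of no earlier superpolynomial lower bound on the diameter of a spectrahedron.

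Producing a long path by composing oscillating maps is an old idea. It underlies the Klee–Minty cube [KM72], deformed products [AZ99], and Carstensen's $n^{\Omega(\log n)}$ bound for parametric shortest paths [Car83]. Those constructions make a particular path long. Our task is to exclude every shortcut. We do so with a tree of constraints that forces a certain affine function of the variables to follow a rapidly oscillating function of $t$ on all low-dimensional faces.

Section 2 develops the general mechanism. Section 3 applies it to SDP's, using a largest-eigenvalue constraint to multiply the frequency of oscillation. Section 4 treats convex quadratic constraints. Appendices A and B contain the two estimates that these applications need.

**Notation**

The vector of all ones is $e$, and $e_j$ is a unit vector. We write $ax$ for the inner product of two vectors, and $\lambda_1(H)$ for the largest eigenvalue of a Hermitian matrix $H$. An inequality is *tight* when it holds with equality.

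We use the Schur complement in the following form. If $P\succ0$ and $c$ is real, then

$$B-c^2P\succeq0\iff\begin{bmatrix}B&cP\\cP&P\end{bmatrix}\succeq0, \tag{1.2}$$

and the same holds with $\succ$ on both sides. A Hermitian matrix $H_1+iH_2$ is positive (semi-)definite exactly when the real symmetric matrix $\begin{bmatrix}H_1&-H_2\\H_2&H_1\end{bmatrix}$ is.

## 2 Constraints that force oscillation

In this section $R\ge2$ is a fixed number and $t$ is a real parameter.

**Definition 2.1** A *gadget* consists of the following.

- Variables $\xi\in\mathbb R^\ell$.
- Finitely many inequalities $\varphi_i(t,\xi)\ge0$, with $\varphi_i$ continuous. Each has a *scope*, a set of variables outside of which $\varphi_i$ does not depend on $\xi$.
- An *output* $y(\xi)=a\xi-\nu$, where $a\ge0$ and the *weight* $\mu=ae$ is at least 1.

For all $|t|\le1$ we require:

(G1) the inequalities imply $\xi\ge0$;

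(G2) at $\xi=2e$ all inequalities are strict, and $y\ge4$.

A point $(t,\xi)$ is *feasible* if $|t|\le1$, $\xi\le Re$, and the inequalities hold. It is *locked* if, in addition, every variable belongs to the scope of some tight inequality. The gadget *computes* a continuous function $g:[-1,1]\to\mathbb R$ *within* $\rho$ if

$$y(\xi)\ge g(t)-\rho\ \text{ at feasible points},\qquad y(\xi)\le g(t)+\rho\ \text{ at locked points}.$$

Two gadgets with the same number of variables and the same output, computing $g$ and $-g$ within $\rho$, are *twins* for $g$ of accuracy $\rho$.

The inequalities need not be convex in $(t,\xi)$. Convexity comes from the substitution

$$\xi=x-t^2e. \tag{2.1}$$

A gadget is *semi-definite* if for each $i$ there is a real symmetric matrix $S_i(t,x)$, affine in $(t,x)$, such that under (2.1)

$$S_i\succeq0\iff\varphi_i\ge0,\qquad S_i\succ0\iff\varphi_i>0.$$

Its *order* is the sum of the orders of the $S_i$.

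The simplest gadget is a *leaf*. Let $f(t)=c_0+c_1t+c_2t^2$, with $|c_2|\le1$ and $|f|\le2$ on $[-1,1]$. Take one variable, the output $y=4\xi-4$, and the single inequality $y\ge f(t)$. Conditions (G1) and (G2) hold, and the leaf computes $f$ exactly. Under (2.1) the inequality becomes

$$4x-4-c_0-c_1t\ge(4+c_2)t^2,$$

so by (1.2) the leaf is semi-definite of order 2. The leaves for $f$ and $-f$ are twins.

The first result of this section turns an oscillating gadget into a spectrahedron of large diameter.

**Theorem 2.2** *Let $k\ge1$. Suppose that a semi-definite gadget with $\ell$ variables and order $n_0$ computes $g$ within $1/2$, and that $R\ge4(k+2)\ell$. Suppose also that at points $-1\le t_1<\dots<t_N\le1$ the values of $g$ alternate in sign and have absolute value at least 1.*

*Let $K$ be the set of all $(t,x^1,\dots,x^{k+2})\in\mathbb R^{1+(k+2)\ell}$ such that*

$$-1\le t\le1,\qquad\sum_{j}ex^j\le4(k+2)\ell, \tag{2.2}$$

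*and such that each $\xi^j=x^j-t^2e$ satisfies the inequalities of the gadget together with $y(\xi^j)\ge0$.*

*Then $K$ is a compact spectrahedron with nonempty interior, of order $(k+2)(n_0+2)+3$. Its faces $t=-1$ and $t=1$ are nonempty, and every path between them in the $k$-skeleton has at least $N$ steps. In particular $\operatorname{diam}_kK\ge N$.*

The inequality $y(\xi^j)\ge0$ reads $ax^j-\nu\ge\mu t^2$, which is a block of order 2 by (1.2). We take for $S$ the block diagonal matrix formed by these blocks, the $k+2$ copies of the $S_i$, and the three linear inequalities in (2.2). It has the stated order.

We give $y(\xi^j)\ge0$ all variables of copy $j$ as its scope. Call copy $j$ *blocked* at a point of $K$ if each of its variables belongs to the scope of a tight inequality of that copy, $y(\xi^j)\ge0$ included. Two lemmas prepare the proof.

**Lemma 2.3** *At every point of the $k$-skeleton of $K$ some copy is blocked.*

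**Proof** Suppose that no copy is blocked at $p\in K$. In each copy choose a variable that belongs to the scope of no tight inequality. Change these $k+2$ variables by small amounts with sum zero, and keep everything else fixed.

The tight inequalities of the copies are unaffected, and the strict ones remain strict. The constraints (2.2) are unaffected as well. Hence $p$ lies in the relative interior of a $(k+1)$-dimensional convex subset of $K$. Every face containing $p$ contains this subset, so $p$ is not in the $k$-skeleton. □

**Lemma 2.4** *For every step $\gamma$ in $K$, the set of tight inequalities is constant on a dense subset of $[0,1]$.*

**Proof** At a point of $K$, an inequality is tight exactly when its block is singular.

Suppose that $\operatorname{rank}S(\gamma)$ is constant on $(0,1)$. The ranks of the blocks are lower semicontinuous and have a constant sum. Hence each of them is locally constant, and thus constant on $(0,1)$.

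Suppose instead that $\gamma$ is analytic on $(0,1)$. Then the determinant of each block vanishes either identically or on a countable set. Removing these countable sets leaves the required dense set. □

**Proof of Theorem 2.2** By (G1), points of $K$ satisfy $0\le\xi^j\le x^j$. Together with (2.2) this shows that $K$ is compact and that $\xi^j\le Re$. Thus every $(t,\xi^j)$ is feasible for the gadget.

By (G2), the point with $x^j=(2+t^2)e$ for all $j$ lies in $K$ whenever $|t|\le1$. For $t=0$ it is an interior point. In particular the faces $t=\pm1$ are nonempty, so they contain extreme points.

Let $\gamma$ be a step in the $k$-skeleton. Whether a copy is blocked depends only on the set of tight inequalities. By Lemmas 2.3 and 2.4, there is a copy $j$ that is blocked on a dense set of parameter values. On that set one of the following holds throughout.

1. $y(\xi^j)=0$. Feasibility then gives $g(t)\le1/2$.
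2. $y(\xi^j)>0$. Then $(t,\xi^j)$ is locked, so $0<y(\xi^j)\le g(t)+1/2$.

By continuity, either $g(t)\le1/2$ on the whole step or $g(t)\ge-1/2$ on the whole step. The values of $t$ on the step form an interval. This interval cannot contain two consecutive $t_i$, so it contains at most one of them. A path from $t=-1$ to $t=1$ meets all $N$ of them. □

It remains to build small gadgets for rapidly oscillating functions. The next theorem composes gadgets. The outputs for $f$ and $-f$ add up to nearly zero at locked points, and a large multiple of this sum serves as the new output. The new constraint can therefore be met by raising the inputs only slightly.

Let $f=(f_1,\dots,f_r)$. Suppose that we are given twins for each $f_q$, with output $y_q$ and weight $\mu_q$. Place these $2r$ gadgets on disjoint sets of variables $\xi_q^+,\xi_q^-$. For $\kappa>0$ define

$$z_q=\tfrac12\big(y_q(\xi_q^+)-y_q(\xi_q^-)\big),\qquad y=\kappa\sum_{q=1}^r\big(y_q(\xi_q^+)+y_q(\xi_q^-)\big)-4. \tag{2.3}$$

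The weight of $y$ is $\mu=2\kappa\sum_q\mu_q$. Twins have the same output, so the terms in $t^2$ cancel in $z$. Thus under (2.1)

$$z\ \text{is linear in}\ x,\qquad y=ax-\nu-\mu t^2. \tag{2.4}$$

**Theorem 2.5** *Let $0<\rho\le1$, $\Lambda\ge1$ and $\kappa\ge16\Lambda/\rho$. Let $f_1,\dots,f_r,g$ be continuous with values in $[-2,2]$, and let the given twins have accuracy $1/(4r\kappa)$. Let $G(t,z)$ be the maximum of finitely many continuous functions $G_b(t,z)$. Assume that for $|t|\le1$*

$$|G(t,f(t))-g(t)|\le\rho/2, \tag{2.5}$$

$$|G(t,z)-G(t,f(t))|\le\Lambda\|z-f(t)\|_\infty\quad\text{whenever }|z_q|\le\mu_qR/2\text{ for all }q. \tag{2.6}$$

*Keep the inequalities of the $2r$ gadgets, and add the inequalities $y\ge G_b(t,z)$, with all variables as their scope. The result is a gadget with output $y$ that computes $g$ within $\rho$.*

**Proof** Condition (G1) is inherited. At $\xi=2e$ we have $z=0$ and $y\ge8\kappa-4$, whereas $G(t,0)\le5/2+2\Lambda$. Since $\kappa\ge16\Lambda\ge16$, condition (G2) follows.

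Consider a feasible point. There $0\le\xi\le Re$, so $|z_q|\le\mu_qR/2$ and (2.6) applies. Define the $2r$ numbers

$$u_q^\pm=y_q(\xi_q^\pm)\mp f_q(t).$$

Each is at least $-1/(4r\kappa)$, and their sum is $(y+4)/\kappa$. Hence their absolute values add up to at most $(y+5)/\kappa$. Since $z_q-f_q=(u_q^+-u_q^-)/2$ and $|g|\le2$,

$$\|z-f\|_\infty\le\frac{y+5}{2\kappa}\le\frac{|y-g|+7}{2\kappa}.$$

Now (2.5), (2.6) and $\Lambda/(2\kappa)\le\rho/32$ give

$$|G(t,z)-g|\le\frac\rho2+\frac\rho{32}\big(|y-g|+7\big)\le\frac34\rho+\frac14|y-g|. \tag{2.7}$$

If $y<g$, then $y\ge G$ and (2.7) give $g-y\le\frac34\rho+\frac14(g-y)$. So $y\ge g-\rho$ at every feasible point.

Now let the point be locked, and suppose that $y>G(t,z)$. Then no new inequality is tight, so all $2r$ given gadgets are locked. Each $u_q^\pm$ is then at most $1/(4r\kappa)$, which gives $y\le-7/2$. This contradicts $y\ge g-\rho\ge-3$. Therefore $y=G(t,z)$, and (2.7) yields $|y-g|\le\rho$. □

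The output (2.3) does not depend on $G$. Applying the theorem to $g$ and to $-g$, with the same inputs and the same $\kappa$, therefore produces twins.

## 3 The diameter of semi-definite programs

Our main result is the following.

**Theorem 3.1** *Let $h,k\ge1$ and $L\ge2$ be integers. There is a compact spectrahedron $K$ with nonempty interior, of dimension $(k+2)4^h+1$ and order at most $3(k+2)4^hL$, such that*

$$\operatorname{diam}_kK\ge L^h.$$

*Its data are rational and can be computed in time polynomial in $k$, $4^h$ and $L$.*

The construction uses a largest-eigenvalue function that nearly raises a complex number of known modulus to the $L$-th power. Define the following matrices of order $L$:

$$J=\sum_{j=1}^{L-1}e_je_{j+1}^T,\qquad E=e_Le_1^T,\qquad\Gamma=\operatorname{diag}(1,2,\dots,2,1).$$

For $0<\tau\le L^{-2}$, $|\zeta|=1$, $w>0$ and $Z\in\mathbb C$, put

$$H(Z,w)=Z(J+\tau\zeta E)+\bar Z(J+\tau\zeta E)^*-w\Gamma,\qquad\Phi(Z,w)=\frac L{2\tau}\lambda_1(H(Z,w)). \tag{3.1}$$

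Lemma A.1 in Appendix A shows that

$$\big|\Phi(we^{i\phi},w)-w\operatorname{Re}(\zeta e^{iL\phi})\big|\le\frac{w\tau L^3}4,\qquad|\Phi(Z,w)-\Phi(Z',w)|\le\frac L\tau|Z-Z'|. \tag{3.2}$$

**Proof of Theorem 3.1** Let $R=4(k+2)4^h$, $w=1+t^2$ and $\theta=2\arctan t$. For $|t|\le1$ we have $1\le w\le2$, and $\theta$ runs through $[-\pi/2,\pi/2]$. Set

$$\rho_h=\frac12,\qquad\rho_{j-1}=\frac{\rho_j^2}{256L^4}\quad(j=h,\dots,1).$$

For $j=0,\dots,h$ we construct semi-definite twins of accuracy $\rho_j$ for the two functions

$$w\cos(L^j\theta)\qquad\text{and}\qquad w\sin(L^j\theta).$$

Each of these gadgets will have $4^j$ variables.

For $j=0$ the functions are $1-t^2$ and $2t$, and we use leaves.

Let $j\ge1$. We apply Theorem 2.5 with $r=2$ to the twins of level $j-1$, taking

$$\rho=\rho_j,\qquad\tau=\frac{\rho_j}{L^3},\qquad\Lambda=\frac{2L}\tau,\qquad\kappa=\frac{16\Lambda}{\rho_j}=\frac{32L^4}{\rho_j^2},$$

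and $G(t,z)=\Phi(z_1+iz_2,w)$. The accuracy required of the inputs is $1/(8\kappa)=\rho_{j-1}$, which they have.

At $z=f(t)$ we have $z_1+iz_2=we^{iL^{j-1}\theta}$. Hence (3.2) gives (2.5) and (2.6) for

$$g=w\operatorname{Re}(\zeta e^{iL^j\theta}).$$

The choices $\zeta=\pm1$ give twins for $w\cos(L^j\theta)$, and $\zeta=\mp i$ give twins for $w\sin(L^j\theta)$.

We check that the new inequality $y\ge G$ is semi-definite. It holds exactly when

$$yI-\frac L{2\tau}H(z_1+iz_2,\,1+t^2)\succeq0,$$

and it is strict exactly when this matrix is positive definite. By (2.4), the matrix equals $B(x)-t^2P$, where $B$ is Hermitian and affine in $x$, and

$$P=\mu I-\frac L{2\tau}\Gamma.$$

Since $\mu\ge\kappa>L/\tau$, we have $P\succ0$. By (1.2) we obtain a Hermitian block of order $2L$, and hence a real symmetric block of order $4L$. This completes the induction.

The gadget for $g=w\cos(L^h\theta)$ has $4^h$ leaves and $(4^h-1)/3$ blocks of order $4L$. Its order $n_0$ therefore satisfies

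$$n_0+2=2\cdot4^h+\tfrac43L(4^h-1)+2\le\tfrac73\,4^hL.$$

At the points $\theta=\pi m/L^h$, where $m$ is an integer with $|m|\le L^h/2$, we have $g=(-1)^mw$. There are at least $L^h$ such points. Theorem 2.2 gives the required $K$, of order

$$(k+2)(n_0+2)+3\le3(k+2)4^hL.$$

Finally, $\log(1/\rho_j)=O(2^{h-j}\log L)$. Thus all entries of the gadget are explicit rationals with $O(2^h\log L)$ bits. □

**Corollary 3.2** *In each case below there is a compact spectrahedron $K$ of order at most $n$ with the stated property. The asymptotics are for $n\to\infty$.*

1. $\operatorname{diam}_1K\ge n^{(1/8-o(1))\log_2n}$.
2. *For fixed $0<\epsilon<1$ and any $1\le k\le n^{1-\epsilon}$, $\ \operatorname{diam}_kK\ge n^{(\epsilon^2/8-o(1))\log_2n}$.*
3. *For fixed $h\ge1$, $K$ has dimension $3\cdot4^h+1$ and $\operatorname{diam}_1K=\Omega(n^h)$.*

**Proof** For 1 and 2 take

$$h=\Big\lfloor\log_{16}\frac n{3(k+2)}\Big\rfloor,\qquad L=4^h,$$

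so that $L^h=2^{2h^2}$. In case 1 we have $h=\frac14\log_2n-O(1)$, and in case 2 we have $h\ge\frac\epsilon4\log_2n-O(1)$. For 3 take $k=1$ and $L=\lfloor n/(9\cdot4^h)\rfloor$. □

**Remark 3.3** As $K$ is compact, $p\mapsto S(p)$ is an affine bijection from $K$ onto the intersection of the semi-definite cone with an affine subspace. It preserves faces and steps. The same bounds therefore hold for SDP's in primal standard form, with the rank of the primal matrix in place of the rank of the slack.

## 4 Convex quadratic constraints

The blocks in Section 3 are large. Here we show that blocks of order 2 already give a superpolynomial diameter.

**Theorem 4.1** *Let $k\ge1$ and $L\ge4$ be integers, and let $h=\lfloor\log_2\log_2L\rfloor$. There is a compact set $K$ with nonempty interior, of dimension at most $(k+2)L^3+1$, defined by at most $2(k+2)L^{16}$ inequalities*

$$b(p)\ge\beta\,c(p)^2\qquad(b,c\text{ affine},\ \beta\ge0), \tag{4.1}$$

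*such that $\operatorname{diam}_kK\ge L^h$. The rank is that of the representation by blocks of order at most 2 given by (1.2). The data are rational and can be computed in time polynomial in $k$ and $L$.*

Put $R=4(k+2)L^3$. Call a gadget *quadratic* if under (2.1) each of its inequalities has the form (4.1) with $\beta>0$. Such a gadget is semi-definite, with blocks of order 2. Leaves are quadratic. We first compute the powers of $t$.

**Lemma 4.2** *For all $m\ge1$ and $0<\rho\le1$ there are quadratic twins for $t^m$ of accuracy $\rho$, each with $2^{m-1}$ variables.*

**Proof** For $m=1$ we use leaves. For $m>1$ set $\Lambda=2$ and $\kappa=\max\{32/\rho,R\}$. By induction there are twins for $f=t^{m-1}$ of accuracy $1/(4\kappa)$. Let $\mu_1$ be their weight, and let $\mu=2\kappa\mu_1$. We apply Theorem 2.5 with $r=1$, $g=\pm t^m$ and

$$G(t,z)=\pm tz+\frac{z^2}{4\mu}.$$

Condition (2.5) holds because $1/(4\mu)\le\rho/2$. If $|z|\le\mu_1R/2$, then $|z|\le\mu$. Also $|f|\le1\le\mu$. Hence

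$$|G(t,z)-G(t,f)|\le\Big(1+\frac{|z|+|f|}{4\mu}\Big)|z-f|\le2|z-f|,$$

which is (2.6). By (2.4), the new inequality is

$$ax-\nu\ge\mu\Big(t\pm\frac z{2\mu}\Big)^2,$$

and this has the form (4.1). □

Let $T_m$ be the Chebyshev polynomial, defined by $T_m(\cos\phi)=\cos m\phi$. We use the identity $T_L\circ T_m=T_{Lm}$.

**Proof of Theorem 4.1** For $j=0,\dots,h$ put

$$s_j=T_{L^j}(t),\qquad D_j=2^{h-j},\qquad\rho_j=L^{-16D_j}.$$

We construct quadratic twins of accuracy $\rho_j$ for each of the functions $s_j,s_j^2,\dots,s_j^{D_j}$. For $j=0$ this is Lemma 4.2.

Let $j\ge1$ and $1\le m\le D_j$, and write $D=D_{j-1}=2D_j$. Then $\pm s_j^m=F(s_{j-1})$, where $F=\pm T_L^m$. This polynomial has degree at most $2^hL\le L^2$, and it is bounded by 1 on $[-1,1]$.

Lemma B.1 in Appendix B provides $L^{13}+1$ polynomials

$$\pi_b(s)=\sum_{q=0}^D\pi_{bq}s^q\qquad\text{with}\qquad\sum_q|\pi_{bq}|\le L^{6D},$$

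whose maximum differs from $F$ by at most $L^{-9D}$ on $[-1,1]$. We apply Theorem 2.5 with

$$r=D,\qquad f_q=s_{j-1}^q,\qquad G_b(t,z)=\pi_{b0}+\sum_{q=1}^D\pi_{bq}z_q,$$

$$\rho=\rho_j=L^{-8D},\qquad\Lambda=L^{6D},\qquad\kappa=16L^{14D}.$$

Condition (2.5) holds because $L^{-9D}\le\rho_j/2$. Condition (2.6) follows from the bound on the coefficients. Since $L\ge4$ and $D\ge2$, we have $64D\le L^{2D}$. Therefore

$$\frac1{4D\kappa}\ge L^{-16D}=\rho_{j-1},$$

so the inputs are accurate enough. By (2.4), each new inequality says that an affine function of $x$ is at least $\mu t^2$. This completes the induction.

We now count the variables and inequalities. A gadget of level 0 has at most $2^{2^h}\le L$ variables, and level $j$ multiplies this number by at most $2D_{j-1}$. So the gadget for $g=s_h$ has

$$\ell\le L\prod_{j=1}^h2^{h-j+2}=L\cdot2^{h(h+3)/2}\le L^3$$

variables, where we used $h(h+3)/2\le2^{h+1}$.

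This gadget is built from $\ell$ leaves by at most $\ell-1$ compositions. Each composition adds at most $L^{13}+1$ inequalities. The set $K$ of Theorem 2.2 is thus defined by at most

$$(k+2)\big(\ell+(\ell-1)(L^{13}+1)+1\big)+3\le2(k+2)L^{16}$$

inequalities of the form (4.1).

The polynomial $g=T_{L^h}$ takes the values $\pm1$ alternately at $L^h+1$ points of $[-1,1]$. Theorem 2.2 now gives the bound on the diameter.

For the size of the data, note that in Lemma 4.2 the required accuracy changes from $\rho$ to $\min\{\rho/128,\,1/(4R)\}$ at each of at most $2^h$ stages. All remaining coefficients are given explicitly above and in Lemma B.1. Hence all numbers have size polynomial in $L$ and $\log k$. □

**Corollary 4.3** *For all large $n$ there is a compact set $K$, defined by at most $n$ convex quadratic inequalities, with $\operatorname{diam}_1K\ge n^{(1/16-o(1))\log_2\log_2n}$.*

**Proof** Take $k=1$ and $L=\lfloor(n/6)^{1/16}\rfloor$ in Theorem 4.1. □

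**Remark 4.4** The bound of [KK92] rests on the fact that two vertices of a common facet are joined by a path within that facet. The set on which a curved constraint is tight need not be convex, so that argument does not apply here. Our construction needs the curvature, and it gives no lower bound for polytopes. We also make no claim about generic data or about the Euclidean length of paths. We do not know whether $\operatorname{diam}_1K\le n^{O(\log n)}$ holds for all compact spectrahedra of order $n$.

## A Appendix: the largest eigenvalue of a cycle with one weak edge

The matrix $-H$ in (3.1) is, up to a small diagonal term, the magnetic Laplacian of a weighted cycle. The proof below uses the standard change of gauge, which moves all phases onto one edge.

**Lemma A.1** *The function $\Phi$ in (3.1) satisfies (3.2).*

**Proof** The matrix $J+\tau\zeta E$ has one nonzero entry in each row and column, of modulus at most 1. Its norm is therefore at most 1, and

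$$\|H(Z,w)-H(Z',w)\|\le2|Z-Z'|.$$

This proves the second inequality in (3.2).

For the first, let $U=\operatorname{diag}(e^{i\phi},e^{2i\phi},\dots,e^{iL\phi})$ and $\omega=\zeta e^{iL\phi}$. Then

$$UH(we^{i\phi},w)U^*=w(W-\Delta),$$

where

$$W=\tau(\omega E+\bar\omega E^T),\qquad\Delta=\Gamma-J-J^T.$$

We have $\|W\|=\tau$. The matrix $\Delta$ is the Laplacian of a path. Its kernel is spanned by the unit vector $u=e/\sqrt L$, and its other eigenvalues are at least $4\sin^2(\pi/2L)\ge4/L^2$.

Put $\sigma=u^*Wu=(2\tau/L)\operatorname{Re}\omega$. Testing with $u$ gives $\lambda_1(W-\Delta)\ge\sigma$.

For the upper bound, let $v$ be a unit vector whose component orthogonal to $u$ has norm $\beta$. Using $|\sigma|\le\tau\le L^{-2}$, we get

$$v^*(W-\Delta)v\le(1-\beta^2)\sigma+2\tau\beta+\tau\beta^2-\frac{4\beta^2}{L^2}\le\sigma+2\tau\beta-\frac{2\beta^2}{L^2}\le\sigma+\frac{\tau^2L^2}2.$$

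So $0\le\lambda_1(W-\Delta)-\sigma\le\tau^2L^2/2$. Multiplying by $wL/(2\tau)$ completes the proof. □

## B Appendix: a polynomial as a maximum of polynomials of low degree

We use Markov's inequality [BE95]: if a real polynomial of degree at most $m$ is bounded by $M$ on $[-1,1]$, then its derivative is bounded by $m^2M$ there.

**Lemma B.1** *Let $L\ge4$ be an integer and $D\ge2$ an even integer. Let $F$ be a real polynomial of degree at most $L^2$ with $|F|\le1$ on $[-1,1]$. There are $L^{13}+1$ polynomials $\pi_b$ of degree at most $D$ such that*

$$0\le F-\max_b\pi_b\le L^{-9D}\quad\text{on }[-1,1].$$

*The absolute values of the coefficients of each $\pi_b$ add up to at most $L^{6D}$.*

**Proof** Repeated use of Markov's inequality gives $|F^{(q)}|\le L^{4q}$ on $[-1,1]$. For $b=0,\dots,L^{13}$, let $\sigma_b=-1+2b/L^{13}$ and

$$\pi_b(s)=\sum_{q=0}^{D-1}\frac{F^{(q)}(\sigma_b)}{q!}(s-\sigma_b)^q-\frac{L^{4D}}{D!}(s-\sigma_b)^D.$$

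As $D$ is even, Taylor's theorem shows that on $[-1,1]$

$$0\le F(s)-\pi_b(s)\le\frac{2L^{4D}}{D!}(s-\sigma_b)^D\le\big(L^4|s-\sigma_b|\big)^D.$$

Every $s\in[-1,1]$ is within $L^{-13}$ of some $\sigma_b$, which proves the first assertion.

The absolute values of the coefficients of $(s-\sigma_b)^q$ add up to at most $2^q$. Those of $\pi_b$ therefore add up to at most

$$\sum_{q=0}^D(2L^4)^q\le2(2L^4)^D\le L^{6D}.\qquad\square$$
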